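\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Rq}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Stable laws and rates of spatial diversification for heavy-tailed insured losses due to extreme winds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Insured wind losses can be modelled by a high power of a max-stable random field. The known rates of spatial diversification for this model require a finite variance, which is lost when the power is high and the shape parameter is slightly positive. We consider a stationary, sample-continuous and ergodic max-stable field, a damage function growing as $z^p$ on the standard Fr\'echet scale, and the dilations of a convex region. We prove that the aggregated loss is asymptotically stable with index $1/p$, with a relative error that vanishes uniformly over all exceedance probabilities. This holds for every such field if $p\geq 1$, and for every such Brown--Resnick field if $p>1/2$. No mixing condition is needed. For Brown--Resnick fields whose variogram divided by $\log\|\x\|$ has a limit in $[0,\infty]$, we compute the exponent of the normalization, which has three phases. Finally, for power variograms and damage functions that are convex and non-decreasing on the Fr\'echet scale, dilating the region never lowers the value-at-risk of the loss per surface unit, whatever the confidence level.

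\medskip

\noindent\textbf{Key words:} Brown--Resnick random field; Hypercontractivity; Insurance; Long-range dependence; Powers of max-stable random fields; Spatial diversification; Stable limit theorem; Wind damage.

\medskip

\noindent\textbf{Mathematics Subject Classification (2020):} 60F05; 60F10; 60G60; 60G70; 91G05.
\end{abstract}

\section{Introduction}

One windstorm can damage buildings across several countries. An insurer therefore needs to know whether a wider territory lowers its risk per policy, and how quickly. \citet{Koch17,Koch19b} formalized these questions through spatial risk measures, and \citet{Koch19a} studied them for the cost field obtained by raising a max-stable field of wind speeds to a power $\beta$. Let $\xi$ be the shape parameter of the margins and put $p=\beta\xi$. For Brown--Resnick fields with a power variogram and $p<1/2$, he showed that the loss over a large planar region is approximately Gaussian. The value-at-risk (VaR) and the expected shortfall (ES) per surface unit then approach the mean cost at rate $1/\lambda$ when the region is dilated by $\lambda$.

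That analysis rests on a finite variance and on weak spatial dependence, as do the central limit theorems of \citet{DEM} and \citet{KDR}. However, insured losses call for powers as high as $12$ \citep{Prahl}, so a shape parameter of $0.05$ can already give an infinite variance. Regarding dependence, \citet{OR} showed that the variance of exceedance counts changes order when a max-stable series has long memory. For general heavy-tailed sequences, stable limits \citep{DH,BJMW} and precise large deviations \citep{MW} are available under mixing or anti-clustering conditions. These conditions keep the clusters of extremes localized, and the normalization has the same order as for independent variables. The same is true of the recent results on powers of sum-stable processes with short memory in \citet{Lp}.

The aim of this paper is to treat the range $p>1/2$ without any such condition. Our main result, Theorem~\ref{Th_Main}, states that for every sample-continuous ergodic Brown--Resnick field, the loss over a large convex region is asymptotically stable with index $1/p$. The variogram may grow arbitrarily slowly, be anisotropic or oscillate. For $p\geq1$, the result holds for all stationary sample-continuous ergodic max-stable fields. The relative error tends to zero uniformly over all exceedance probabilities, so the approximation remains valid at arbitrarily high confidence levels. The normalization is a power of the areal coefficient, which \citet{CT} and \citet{FHZ} used to describe the far tail of the loss over a fixed region.

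A max-stable field is the maximum of a Poisson collection of storms, and the compensated sum of their separate costs is exactly stable. The difficulty is that storms hide one another. Under long-range dependence, a storm might owe its cost to a large area of moderate wind, where it hardly affects the maximum. For $1/2<p<1$ the approximation does fail for some mixing max-stable fields (Remark~\ref{Rq_Counter}). We show that it cannot fail for ergodic Brown--Resnick fields, by applying Nelson's hypercontractive inequality at its critical exponent.

We then determine the size of the normalization (Theorem~\ref{Th_Scale}). In dimension $d$, if the variogram is equivalent to $c\log\|\x\|$ and $1/2<p<1$, the exponent of spatial diversification is
$$(1-p)\min\{d,\,cp/4\}.$$
For power variograms it is $d(1-p)$. For $p>1$ the risk grows with the region and a third phase appears. The thresholds are those familiar from Gaussian multiplicative chaos and polymers on trees \citep{Kahane,DS,RV}, and this part borrows the comparison and change of measure techniques of that literature. Finally, for power variograms and convex non-decreasing damage functions, we show that VaR is non-decreasing in $\lambda$ at every scale and every level (Theorem~\ref{Th_Order}). Related results are the asymptotic orderings of \citet{MR} and the stochastic dominance found by \citet{CEW} for independent or negatively dependent Pareto risks with infinite mean.

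Section~\ref{Sec_Model} presents the risk measures and the model. Section~\ref{Sec_Stable} contains the stable approximation and Section~\ref{Sec_Scale} the study of its scale. Section~\ref{Sec_Risk} deals with VaR and ES, and Section~\ref{Sec_Conclusion} concludes. We write $\nu$ for the Lebesgue measure on $\R^d$, $B_r$ for the closed ball with centre $\zero$ and radius $r$, and $\vee$ and $\wedge$ for maximum and minimum. The notation $f\lesssim g$ means that $f$ is at most a constant multiple of $g$, and $f\asymp g$ that $f\lesssim g\lesssim f$. These constants never depend on $\lambda$.

\section{Spatial risk measures and cost field model}
\label{Sec_Model}

\subsection{Spatial risk measures and their axioms}

Let $\mathcal{A}_c$ be the class of compact convex subsets of $\R^d$ with positive volume; in applications $d=2$. For $A\in\mathcal{A}_c$, let $\mu_A$ be the uniform distribution on $A$. Given a stationary cost field $C$, the normalized spatially aggregated loss is $L_N(A,C)=\int C\,\dd\mu_A$. For a level $\ell\in(0,1)$, we study
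$$\mathcal{R}_{3,\ell}(A,C)=\VaR_\ell(L_N(A,C))\quad\mbox{and}\quad\mathcal{R}_{4,\ell}(A,C)=\ES_\ell(L_N(A,C)),$$
where $\VaR_\ell$ is the lower $\ell$-quantile and $\ES_\ell=(1-\ell)^{-1}\int_\ell^1\VaR_u\,\dd u$.

In the terminology of \citet{Koch17,Koch19b}, a spatial risk measure $\mathcal{R}$ is spatially sub-additive if it does not increase when the region is enlarged. It is asymptotically spatially homogeneous of order $-\kappa$ if, for all $A\in\mathcal{A}_c$,
$$\mathcal{R}(\lambda A,C)=K_1(A,C)+K_2(A,C)\lambda^{-\kappa}+o(\lambda^{-\kappa}),\quad\lambda\to\infty,$$
with $K_2(A,C)\neq0$. By stationarity, the centre of the dilation plays no role, and we take it to be $\zero$.

\subsection{Heavy-tailed cost fields}

Throughout, $Z$ is a stationary and sample-continuous max-stable field on $\R^d$ with standard Fr\'echet margins. We write it as $Z=\bigvee_{i\geq1}U_iY_i$ \citep[see][Chapter 9]{HF}. Here $(U_i)$ is a Poisson process on $(0,\infty)$ with intensity $u^{-2}\dd u$, and the $Y_i$ are independent copies of a non-negative continuous spectral field $Y$. This field satisfies $\E[Y(\x)]=1$ and has an integrable supremum on each compact set. We call the functions $U_iY_i$ storms. They form a Poisson process $\Pi$, whose intensity measure we denote by $\Lambda$.

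Let $\chi(\x-\y)=\E[Y(\x)\wedge Y(\y)]$, which is two minus the extremal coefficient. The field $Z$ is ergodic if and only if $r^{-d}\int_{B_r}\chi\,\dd\nu\to0$ as $r\to\infty$ \citep{KS,WRS}. The difference of two independent uniform points of $A\in\mathcal{A}_c$ has a bounded, compactly supported density which is bounded below near $\zero$. Hence ergodicity is also equivalent to
\begin{equation}
\label{Eq_Erg}
\bar\chi(\lambda A):=\iint\chi(\x-\y)\,\mu_{\lambda A}(\dd\x)\,\mu_{\lambda A}(\dd\y)\longrightarrow0,\quad\lambda\to\infty.
\end{equation}

Let $W$ be a continuous centred Gaussian field with stationary increments, $W(\zero)=0$ and variogram $\gamma(\x)=\Var(W(\x))$. The Brown--Resnick field with variogram $\gamma$ is obtained with $Y=\exp(W-\gamma/2)$ \citep{KSH}. Writing $\Phi$ for the standard Gaussian distribution function, we have
\begin{equation}
\label{Eq_Chi}
\chi=2\{1-\Phi(\sqrt\gamma/2)\}\leq e^{-\gamma/8}.
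\end{equation}
In particular, this field is ergodic whenever $\gamma(\x)\to\infty$ as $\|\x\|\to\infty$. A power variogram is a positive multiple of $\|\x\|^\psi$ with $\psi\in(0,2]$. The case $\psi=2$ gives the Smith field.

The cost field is $C=D(Z)$. We say that the damage function $D:[0,\infty)\to\R$ has \emph{index} $p>0$ if it is measurable, bounded on bounded sets, and
$$D(z)/z^p\longrightarrow c_D\in(0,\infty),\quad z\to\infty.$$
We always write $\alpha=1/p$. The wind model of \citet{Koch19a}, with location $\eta$, scale $\tau$ and shape $\xi>0$, corresponds to
\begin{equation}
\label{Eq_Wind}
D(z)=\{\eta+\tau(z^\xi-1)/\xi\}^\beta,\qquad p=\beta\xi,\qquad c_D=(\tau/\xi)^\beta.
\end{equation}

For a region $A$ and a non-negative continuous function $\varphi$, let $M_p(\varphi)=\int\varphi^p\,\dd\mu_A$. We define the scale and the entropy of $A$ by
$$b_p(A)=\left(\E\left[M_p(Y)^{\alpha}\right]\right)^{p}\quad\mbox{and}\quad I(A)=\E\left[\int Y\log\frac{Y}{M_1(Y)}\,\dd\mu_A\right],$$
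where the integrand is zero if $Y$ vanishes. Both $b_p(A)^\alpha$ and $I(A)$ are at most $\E[\sup_AY]$. Moreover, $b_p(A)>0$, $b_1(A)=1$ and $I(A)\geq0$. The number $b_p(A)^\alpha$ is the areal coefficient.

In the Brown--Resnick case, the field $Y(\x+\cdot)/Y(\x)$ has the law of $Y$ under the probability measure $Y(\x)\,\dd\Pb$, by the Cameron--Martin formula. Since $p+p(\alpha-1)=1$, we have $M_p(Y)^\alpha=\int Y(\x)M_p(Y/Y(\x))^{\alpha-1}\mu_A(\dd\x)$. Therefore
\begin{equation}
\label{Eq_Root}
b_p(A)^\alpha=\nu(A)^{1-\alpha}\int\E\left[\left(\int_{A-\x}Y^p\,\dd\nu\right)^{\alpha-1}\right]\mu_A(\dd\x).
\end{equation}

\section{Stable approximation of the aggregated loss}
\label{Sec_Stable}

In this section $A\in\mathcal{A}_c$ is fixed and limits are taken as $\lambda\to\infty$. The functionals $M_p$ refer to the region $\lambda A$. We abbreviate $\mu=\mu_{\lambda A}$, $M=M_p$, $b=b_p(\lambda A)$ and $\bar\chi=\bar\chi(\lambda A)$.

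\subsection{Lower bounds for the scale}

\begin{Lem}
\label{Lem_Entropy}
For all $p>0$, we have $\log b_p(\lambda A)\geq(p-1)I(\lambda A)$. If $Z$ is ergodic, then $b_{1/2}(\lambda A)\to0$, $I(\lambda A)\to\infty$, and $b_p(\lambda A)\to\infty$ for every $p>1$.
\end{Lem}
\begin{proof}
On the event $\{M_1(Y)>0\}$, let $f=Y/M_1(Y)$ and $h=\int f\log f\,\dd\mu$. Jensen's inequality for the probability measure $f\,\dd\mu$ gives $\int f^p\,\dd\mu\geq e^{(p-1)h}$. Applying it again for $M_1(Y)\,\dd\Pb$, we get
$$b^\alpha\geq\E\left[M_1(Y)e^{\alpha(p-1)h}\right]\geq e^{\alpha(p-1)I(\lambda A)}.$$
Next, write a product of two numbers as their minimum times their maximum. The Cauchy--Schwarz inequality then gives $\E[\sqrt{Y(\x)Y(\y)}]\leq\sqrt{2\chi(\x-\y)}$. Thus $b_{1/2}(\lambda A)^2\leq\sqrt{2\bar\chi}$, which tends to zero by \eqref{Eq_Erg}. The other two limits follow from the first assertion, used with $p=1/2$ and then with $p>1$.
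\end{proof}

We shall use the hypercontractivity theorem of \citet{Nelson} in the following form \citep[see also][Chapter 5]{Janson}. Let $W'=rW+\sqrt{1-r^2}\,W''$, where $r\in(0,1)$ and $W''$ is an independent copy of $W$. Then, for every non-negative measurable functional $F$,
\begin{equation}
\label{Eq_Nelson}
\E[F(W)F(W')]\leq\left(\E\left[F(W)^{1+r}\right]\right)^{2/(1+r)}.
\end{equation}

\begin{Lem}
\label{Lem_Hyper}
Let $Z$ be a Brown--Resnick field and $1/2<p<1$. Then
$$\E[M_p(Y)M_{1-p}(Y)]=\iint e^{-p(1-p)\gamma(\x-\y)/2}\,\mu(\dd\x)\,\mu(\dd\y)\leq b^2.$$
\end{Lem}
\begin{proof}
Take $r=\alpha-1\in(0,1)$ and $Y'=\exp(W'-\gamma/2)$. Since $p^2r=p(1-p)$, both $\E[Y(\x)^pY(\y)^{1-p}]$ and $\E[Y(\x)^pY'(\y)^p]$ are equal to
$$\exp\left(-\frac{p(1-p)}{2}\left\{\gamma(\x)+\gamma(\y)-2\Cov(W(\x),W(\y))\right\}\right)=e^{-p(1-p)\gamma(\x-\y)/2}.$$
This gives the equality, and shows that the double integral equals $\E[M(Y)M(Y')]$. The latter is at most $b^2$ by \eqref{Eq_Nelson}, because $1+r=\alpha$.
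\end{proof}

By \eqref{Eq_Chi}, Lemma~\ref{Lem_Hyper} implies $\bar\chi\leq b^2$. Ergodicity improves this bound.

\begin{Lem}
\label{Lem_Gain}
Let $Z$ be an ergodic Brown--Resnick field and $1/2<p<1$. Then $\bar\chi=o(b^2)$.
\end{Lem}
\begin{proof}
Fix $k>0$ and let $R$ be the diameter of $A$. Put $G=\{\x\in B_{\lambda R}:\gamma(\x)\leq k\}$ and $v=\nu(G)/\nu(\lambda A)>0$. As $\chi$ is bounded below on $\{\gamma\leq k\}$, ergodicity gives $v\to0$. Since $1/8=(2p-1)^2/8+p(1-p)/2$, it follows from \eqref{Eq_Chi} and Lemma~\ref{Lem_Hyper} that
$$\bar\chi\leq v+e^{-(2p-1)^2k/8}\,b^2.$$
As $k$ is arbitrary, it suffices to prove that $v=o(b^2)$.

Choose $r>0$ such that $A$ contains a ball of radius $2r$. Partition $B_{\lambda R}$ into $N$ Borel sets of diameter at most $\lambda r$, with $N$ independent of $\lambda$. One of them meets $G$ in a set of volume at least $\nu(G)/N$. Let $F$ be a translate of this intersection that contains $\zero$. Then $F\subset B_{\lambda r}$, and $\gamma\leq4k$ on $F$ because $\sqrt\gamma$ is even and subadditive. As $\E[\log Y]\geq-2k$ on $F$, two applications of Jensen's inequality give
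$$\E\left[\left(\int_FY^p\,\dd\nu\right)^{\alpha-1}\right]\geq\nu(F)^{\alpha-1}e^{-2k(1-p)}.$$
We have $F\subset\lambda A-\x$ for all $\x$ in some ball of radius $\lambda r$ contained in $\lambda A$. Thus \eqref{Eq_Root} yields $b^\alpha\gtrsim v^{\alpha-1}$. Consequently $v/b^2\lesssim v^{2p-1}\to0$.
\end{proof}

\subsection{Height of the costly storms}

Let $\tilde\Pb$ be the probability measure $b^{-\alpha}M(Y)^\alpha\,\dd\Pb$. Under $\tilde\Pb$, put $\Psi=b^\alpha Y/M(Y)^\alpha$, so that $M(\Psi)=b$. Let $\pi_\alpha(\dd t)=\alpha t^{-\alpha-1}\dd t$ on $(0,\infty)$. The change of variable $t=u^pM(Y)/b$ gives, for every measurable $g\geq0$,
\begin{equation}
\label{Eq_Polar}
\int_{\{M>0\}}g\,\dd\Lambda=\int_0^\infty\tilde\E[g(t^\alpha\Psi)]\,\pi_\alpha(\dd t).
\end{equation}
In particular, the non-zero values $M(\varphi)/b$, $\varphi\in\Pi$, form a Poisson process with intensity $\pi_\alpha$, whatever $\lambda$. Storms with $M(\varphi)=0$ vanish on $\lambda A$ and are ignored.

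Draw $\Psi$ under $\tilde\Pb$, and then a site $\mathbf{X}$ from the probability measure $b^{-1}\Psi^p\,\dd\mu$. Let $\Q$ be their joint law and $T=\Psi(\mathbf{X})$. Thus $T$ is the height of a storm of cost $b$, at a site chosen in proportion to the damage. The next result says that such a storm does its damage far above the typical level of $Z$.

\begin{Prop}
\label{Prop_Height}
Let $Z$ be ergodic. Assume that $p\geq1$, or that $p>1/2$ and $Z$ is a Brown--Resnick field. Then $\Q(T\leq K)\to0$ for every $K>0$.
\end{Prop}
\begin{proof}
If $p>1$, then $\E_\Q[T^{-p}]\leq1/b$. If $p=1$, then
$$\E_\Q[T^{-1/2}]=\E[M_1(Y)^{1/2}M_{1/2}(Y)]\leq b_{1/2}(\lambda A).$$
In both cases the bound tends to zero by Lemma~\ref{Lem_Entropy}.

Now let $1/2<p<1$. By Lemma~\ref{Lem_Hyper},
$$\E_\Q[T^{1-2p}]=b^{-1}\,\tilde\E[M_{1-p}(\Psi)]=b^{-2}\,\E[M_p(Y)M_{1-p}(Y)]\leq1.$$
Hence $\Q(T\leq\eps)\leq\eps^{2p-1}$ for all $\eps>0$. Furthermore, $\tilde\E[\Psi(\x)\wedge\Psi(\y)]=\chi(\x-\y)$, so Markov's inequality gives $\tilde\E[\mu(\Psi>\eps)^2]\leq\bar\chi/\eps$. Therefore
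$$\Q(\eps<T\leq K)\leq K^pb^{-1}\,\tilde\E[\mu(\Psi>\eps)]\leq K^p\left(\frac{\bar\chi}{\eps b^2}\right)^{1/2},$$
which tends to zero by Lemma~\ref{Lem_Gain}. It remains to let $\eps\to0$.
\end{proof}

\subsection{Limit theorem}

For $\alpha\in(0,2)$, let $S_\alpha$ be the stable random variable defined by
$$\log\E\left[e^{\mathrm{i}\theta S_\alpha}\right]=\int_0^\infty\left\{e^{\mathrm{i}\theta t}-1-\mathrm{i}\theta h_\alpha(t)\right\}\pi_\alpha(\dd t),$$
where $h_\alpha(t)$ equals $t$ if $\alpha>1$, $t\,\I_{\{t\leq1\}}$ if $\alpha=1$, and $0$ if $\alpha<1$. We recall some standard facts \citep{Zolotarev}. This variable has a density and satisfies $\Pb(S_\alpha>t)\sim t^{-\alpha}$ as $t\to\infty$. Its support is $\R$ if $\alpha\geq1$ and $[0,\infty)$ otherwise. If $\alpha>1$, it is centred and $\Pb(S_\alpha\leq0)=1/\alpha$.

We also need the Poincar\'e inequality \citep[Theorem 18.7]{LP}, which \citet{CD} applied to max-stable vectors. If $F$ is a square-integrable functional of a Poisson process with $\sigma$-finite intensity $\Lambda'$, and $\nabla_\varphi F$ is its increment when the point $\varphi$ is added, then $\Var(F)\leq\int\E[(\nabla_\varphi F)^2]\,\Lambda'(\dd\varphi)$.

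\begin{Th}
\label{Th_Main}
Let $Z$ be a stationary, sample-continuous and ergodic max-stable field with standard Fr\'echet margins, and let $C=D(Z)$, where $D$ has index $p$. Assume that $p\geq1$, or that $p>1/2$ and $Z$ is a Brown--Resnick field. Then, for all $A\in\mathcal{A}_c$,
\begin{equation}
\label{Eq_Main}
\lim_{\lambda\to\infty}\ \sup_{t\in\R}\left|\frac{\Pb\left(L_N(\lambda A,C)>m_\lambda+c_D\,b_p(\lambda A)\,t\right)}{\Pb(S_{1/p}>t)}-1\right|=0.
\end{equation}
Here $m_\lambda=\E[C(\zero)]$ if $p<1$ and $m_\lambda=0$ if $p>1$. If $p=1$, the $m_\lambda$ are suitable constants satisfying $m_\lambda\sim c_DI(\lambda A)\to\infty$.
\end{Th}
\begin{proof}
We may assume that $c_D=1$, and we write $L=L_N(\lambda A,C)$.

\emph{Step 1: effect of one storm.} For $K\geq1$, let $Z^K$ be the maximum of the storms with $M\leq Kb$, and $L^K=\int D(Z^K)\,\dd\mu$. Let $\Omega_K$ be the event that no storm has $M>Kb$. It is independent of $Z^K$, it has probability $\exp(-K^{-\alpha})\geq1/e$, and $Z^K=Z$ on it. Hence, for every measurable $g\geq0$,
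\begin{equation}
\label{Eq_Dom}
\E[g(Z^K(\x))]\leq e\,\E[g(Z(\zero))].
\end{equation}
We have $|D(z)|\lesssim1+z^p$. Also $M(Z^K)\leq1+KbN_0$, where $N_0$ is the number of storms exceeding $1$ somewhere on $\lambda A$. As $N_0$ is a Poisson variable with finite mean, $L^K$ is square-integrable.

For $y\geq0$ and $z>0$,
\begin{equation}
\label{Eq_Increment}
|D(y\vee z)-D(z)|\lesssim(1+y^p)\,\I_{\{y>z\}}\leq y^p(1+z^{-p}).
\end{equation}
Since $1/Z(\zero)$ has moments of all orders, the function
$$\omega(y)=\E\left[\left(\frac{D(y\vee Z(\zero))-D(Z(\zero))}{y^p}-1\right)^2\right],\quad y>0,$$
is bounded. It tends to zero as $y\to\infty$ by dominated convergence. Put $w_\lambda(t)=\E_\Q[\omega(t^\alpha T)]$. These functions are uniformly bounded, and Proposition~\ref{Prop_Height} gives
\begin{equation}
\label{Eq_w}
\sup_{t\geq\eps}w_\lambda(t)\longrightarrow0\quad\mbox{for all }\eps>0.
\end{equation}

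For any $\varphi$, let $\nabla_\varphi L^K=\int\{D(\varphi\vee Z^K)-D(Z^K)\}\,\dd\mu$. Jensen's inequality for the measure $\varphi^p\,\dd\mu/M(\varphi)$, combined with \eqref{Eq_Dom}, shows that
$$\Delta_K(\varphi):=\E\left[\left(\frac{\nabla_\varphi L^K}{M(\varphi)}-1\right)^2\right]\leq\frac{e}{M(\varphi)}\int_{\{\varphi>0\}}\varphi^p\,\omega(\varphi)\,\dd\mu.$$
Consequently,
\begin{equation}
\label{Eq_One}
\tilde\E[\Delta_K(t^\alpha\Psi)]\leq e\,w_\lambda(t),\quad t>0,\ K\geq1.
\end{equation}

\emph{Step 2: linearization.} Let $\Sigma^K=\int_{\{M\leq Kb\}}M\,\dd(\Pi-\Lambda)$. This compensated integral exists in $L^2$ because $\alpha<2$, and adding a storm $\varphi$ with $M(\varphi)\leq Kb$ increases it by $M(\varphi)$. Apply the Poincar\'e inequality to the restriction of $\Pi$ to $\{M\leq Kb\}$. With \eqref{Eq_Polar} and \eqref{Eq_One}, it yields
\begin{equation}
\label{Eq_Var}
\Var(L^K-\Sigma^K)\leq e\,b^2\int_0^Kt^2w_\lambda(t)\,\pi_\alpha(\dd t)\qquad\mbox{and}\qquad\Var(L^K)\lesssim b^2K^{2-\alpha},
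\end{equation}
with a constant independent of $K$. For fixed $K$, the first bound is $o(b^2)$ by \eqref{Eq_w} and dominated convergence.

Let $\Sigma=\Sigma^1+\int_{\{M>b\}}M\,\dd\Pi$, $a=\E[L^1]$ and $c_K=\int_1^Kt\,\pi_\alpha(\dd t)$. On $\Omega_K$ we have $L=L^K$ and $\Sigma=\Sigma^K+bc_K$. Thus
$$L-\Sigma=\E[L^K]-bc_K+o_\Pb(b)\quad\mbox{on }\Omega_K.$$
Compare this with the same relation for $K=1$ on the event $\Omega_1\subset\Omega_K$, which has probability $1/e$. We obtain
\begin{equation}
\label{Eq_Const}
\E[L^K]=a+bc_K+o(b).
\end{equation}
Since $\Pb(\Omega_K)$ does not depend on $\lambda$ and tends to $1$ as $K\to\infty$, it follows that
\begin{equation}
\label{Eq_Lin}
L=a+\Sigma+o_\Pb(b).
\end{equation}
By \eqref{Eq_Polar}, $\Sigma/b$ has exactly the law of $S_\alpha+\alpha/(\alpha-1)$ if $\alpha\neq1$, and that of $S_1$ if $\alpha=1$.

\emph{Step 3: centring.} We show that $(L-m_\lambda)/b$ converges in distribution to $S_\alpha$.

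Let $p<1$. At each site, $Z$ equals either $Z^K$ or $\varphi\vee Z^K$ for some storm with $M(\varphi)>Kb$. These storms are independent of $Z^K$, so \eqref{Eq_Increment} and \eqref{Eq_Dom} give
$$\E|L-L^K|\lesssim\int_{\{M>Kb\}}M\,\dd\Lambda\lesssim bK^{1-\alpha},$$
uniformly in $K$. Combining this with \eqref{Eq_Const} and letting $K\to\infty$, we find $\E[L]=a+b\alpha/(\alpha-1)+o(b)$. The claim follows from \eqref{Eq_Lin}.

Let $p>1$ and $\Sigma'=\int M\,\dd\Pi$. Then $\Sigma'/b$ has the law of $S_\alpha$, and \eqref{Eq_Lin} reads $L=a'+\Sigma'+o_\Pb(b)$ for some constants $a'$. Moreover, $|L|\lesssim1+\Sigma'$. For $\eps>0$, the event $\{\Sigma'\leq\eps b\}$ has a positive probability that does not depend on $\lambda$, and $|L-\Sigma'|\lesssim1+\eps b$ on it. As $b\to\infty$ and $\eps$ is arbitrary, $a'=o(b)$.

Let $p=1$, so that $b=1$. We take $m_\lambda=a$, and only have to show that $a\sim I(\lambda A)$. We have $\Pb(Z^1(\x)>z)=1-e^{-n_\x(z)}$, where $n_\x(z)=\Lambda\{\varphi:\varphi(\x)>z,\,M(\varphi)\leq1\}\leq1/z$. Hence $\E[Z^1(\x)]=\int_1^\infty n_\x(z)\,\dd z+O(1)$, uniformly in $\x$. By \eqref{Eq_Polar},
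$$\int\!\!\int_1^\infty n_\x(z)\,\dd z\,\mu(\dd\x)=\int_0^1\E_\Q\left[\left(1-\frac1{tT}\right)_+\right]\frac{\dd t}{t}=\E_\Q[(\log T)_+]+O(1).$$
Now $\E_\Q[\log T]=I(\lambda A)$ and $\E_\Q[1/T]\leq1$. Therefore $\E[M(Z^1)]=I(\lambda A)+O(1)$. Since $I(\lambda A)\to\infty$ and $|D(z)-z|-\eps z$ is bounded above for each $\eps>0$, we get $a\sim I(\lambda A)$.

\emph{Step 4: far tail.} The limit law is continuous and unbounded above, so Step 3 gives \eqref{Eq_Main} with the supremum restricted to any half-line $(-\infty,t_0]$. It remains to show that
\begin{equation}
\label{Eq_Tail}
t^\alpha\,\Pb(L-m_\lambda>tb)\longrightarrow1
\end{equation}
along every sequence on which both $\lambda$ and $t$ tend to infinity. We follow the classical single big jump argument. Fix $\eps\in(0,1)$ and take $K=\eps t$. The number $N$ of storms with $M>Kb$ is Poisson with mean $K^{-\alpha}$, so $\Pb(N\geq2)=o(t^{-\alpha})$.

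As $\Pb(N=0)\to1$, the variables $(L^K-m_\lambda)/b$ are tight. A mean differs from a median by at most one standard deviation, so \eqref{Eq_Var} gives $\E[L^K]-m_\lambda=o(tb)$. By Chebyshev's inequality and \eqref{Eq_Var} again,
$$\limsup\,t^\alpha\,\Pb(L-m_\lambda>tb,\ N=0)\lesssim\eps^{2-\alpha}.$$

Given $N=1$, the large storm $\varphi$ is independent of $Z^K$, and $L=L^K+\nabla_\varphi L^K$. Its law is the normalized restriction of $\Lambda$ to $\{M>Kb\}$. Thus $M(\varphi)/(Kb)$ has the Pareto law with index $\alpha$, and $\nabla_\varphi L^K/M(\varphi)\to1$ in probability by \eqref{Eq_Polar}, \eqref{Eq_w} and \eqref{Eq_One}. Hence $\Pb(L-m_\lambda>tb\mid N=1)\to\eps^\alpha$. Since $\Pb(N=1)\sim(\eps t)^{-\alpha}$, letting $\eps\to0$ proves \eqref{Eq_Tail}.
\end{proof}

For $1/2<p<1$, neither ergodicity nor the Brown--Resnick assumption can be dropped.

\begin{Rq}
\label{Rq_Converse}
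Let $Z$ be a Brown--Resnick field and $1/2<p<1$. If \eqref{Eq_Main} holds, then $b_p(\lambda A)\to0$ and $Z$ is ergodic.
\end{Rq}
\begin{proof}
The function $D$ is bounded below and $S_\alpha$ is not, which forces $b\to0$. Then $\bar\chi\leq b^2$ gives \eqref{Eq_Erg}.
\end{proof}

\begin{Rq}
\label{Rq_Counter}
Let $1/2<p<1$, $D(z)=z^p$ and $A\in\mathcal{A}_c$. There is a stationary sample-continuous max-stable field with $\chi(\x)\to0$ as $\|\x\|\to\infty$ for which \eqref{Eq_Main} fails.
\end{Rq}
\begin{proof}
Let $Z(\x)=\bigvee_{j\geq1}2^{-j}Z_j(\x/r_j)$, where the $Z_j$ are independent copies of a Smith field and $r_j\geq j$. Its spectral field is a mixture of dilated Smith spectral fields, so it is sample-continuous and $\chi\to0$. For $k\geq2$, let $Z_{<k}$ be the maximum over $j<k$. By the mean ergodic theorem, we can choose $r_k$ inductively so that $L_N(r_kA,Z_{<k}^p)$ is within $2^{-k}$ of its mean in $L^1$. Moreover,
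$$\E\left[Z(\zero)^p-Z_{<k}(\zero)^p\right]\leq\E\left[\int_{Z_{<k}(\zero)}^\infty pz^{p-1}\,\frac{2^{1-k}}{z}\,\dd z\right]\lesssim2^{-k}.$$
So $L_N(r_kA,C)$ is within $O(2^{-k})$ of its mean in $L^1$. On the other hand, the $k$-th component alone gives $b_p(r_kA)\gtrsim2^{-kp}$. The normalized loss therefore tends to zero along $\lambda=r_k$.
\end{proof}

\section{Behaviour of the scale for Brown--Resnick fields}
\label{Sec_Scale}

In this section $Z$ is a Brown--Resnick field, $A\in\mathcal{A}_c$, $p>1/2$ and $p\neq1$. By \eqref{Eq_Root},
$$\nu(\lambda A)^{\alpha-1}b_p(\lambda A)^\alpha=\int\E\left[\left(\int_{\lambda(A-\x)}Y^p\,\dd\nu\right)^{\alpha-1}\right]\mu_A(\dd\x)<\infty.$$
For $\x$ in the interior of $A$, the sets $\lambda(A-\x)$ increase to $\R^d$. Monotone convergence gives
\begin{equation}
\label{Eq_H}
\nu(\lambda A)^{1-p}\,b_p(\lambda A)\longrightarrow H_p^{\,p},\qquad\mbox{where }H_p=\E\left[\left(\int_{\R^d}Y^p\,\dd\nu\right)^{\alpha-1}\right].
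\end{equation}
We have $H_p\in(0,\infty]$ if $p<1$ and $H_p\in[0,\infty)$ if $p>1$. When $0<H_p<\infty$, the scale has the same order as for independent risks, and $H_p$ is the counterpart of the cluster constants of the time series literature. To describe the other cases, put
$$c_-=\frac{4d}{p\vee p^2},\qquad c_+=\frac{4d}{p\wedge1},\qquad
\kappa(p,c)=\left\{
\begin{array}{ll}
cp(1-p)/4,&0\leq c\leq c_-,\\
d-p\sqrt{cd}+pc/4,&c_-<c<c_+,\\
d(1-p),&c_+\leq c\leq\infty.
\end{array}\right.$$
The function $\kappa(p,\cdot)$ is continuous, and the middle range is empty if $p<1$.

We start with a comparison of variograms, proved by the interpolation method of \citet{Kahane}.

\begin{Lem}
\label{Lem_Compare}
Let $b^{(0)}$ and $b^{(1)}$ be the values of $b_p(A)$ for two variograms $\gamma^{(0)}$ and $\gamma^{(1)}$. Then
$$\inf_{A-A}\left(\gamma^{(1)}-\gamma^{(0)}\right)\leq\frac{4}{p(p-1)}\log\frac{b^{(1)}}{b^{(0)}}\leq\sup_{A-A}\left(\gamma^{(1)}-\gamma^{(0)}\right).$$
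\end{Lem}
\begin{proof}
By continuity and dominated convergence, we may replace $\mu_A$ with a probability measure having masses $\mu_i$ at finitely many sites $\x_i\in A$. Let $F(\mathbf{w})=(\sum_i\mu_ie^{pw_i})^{\alpha}$ and $q_i=\mu_ie^{pw_i}/F^p$, so that $\sum_iq_i=1$. Then
$$\partial_iF=Fq_i\quad\mbox{and}\quad\partial_{ij}F=F\left\{pq_i\I_{\{i=j\}}+(1-p)q_iq_j\right\}.$$
For $s\in[0,1]$, let $\mathbf{w}_s$ be a Gaussian vector whose covariance matrix interpolates linearly between those of the two Gaussian fields. Let each coordinate have mean equal to minus half its variance. Gaussian integration by parts gives
$$\frac{\dd}{\dd s}\E[F(\mathbf{w}_s)]=\frac{p-1}{4}\,\E\Big[F(\mathbf{w}_s)\sum_{i,j}q_iq_j\,(\gamma^{(1)}-\gamma^{(0)})(\x_i-\x_j)\Big].$$
Divide by $(p-1)\E[F(\mathbf{w}_s)]/4$ and integrate over $s$.
\end{proof}

This proof does not use $W(\zero)=0$. So $b_p$ can be computed from $\exp(V-\Var(V)/2)$, for any continuous centred Gaussian field $V$ with the same increments as $W$.

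Lemma~\ref{Lem_Compare} allows us to work with one convenient logarithmic variogram. Let $\varrho\geq0$ be a smooth correlation function that vanishes outside $B_1$. For $c>0$, let $X_0,X_1,\dots$ be independent stationary centred Gaussian fields with covariance $c\varrho/2$, and put
$$W(\x)=\sum_{k\geq0}\left\{X_k(e^{-k}\x)-X_k(\zero)\right\}.$$
Since $1-\varrho(\x)\lesssim\|\x\|^2$, this field has a continuous version, and its variogram is
$$\gamma_c(\x)=c\sum_{k\geq0}\left\{1-\varrho(e^{-k}\x)\right\}=c\log(1\vee\|\x\|)+O(1).$$

\begin{Lem}
\label{Lem_Model}
Consider the variogram $\gamma_c$. If $c>c_+$, then $0<H_p<\infty$. If $c\leq c_+$, then $b_p(\lambda A)=\lambda^{-\kappa(p,c)+o(1)}$. If $c<c_-$, then $b_p(\lambda A)\asymp\lambda^{-\kappa(p,c)}$ for large $\lambda$.
\end{Lem}
\begin{proof}
Write $b=b_p(\lambda A)$. Let $\zeta_j=\sum_{k<j}X_k(\zero)$, a Gaussian random walk with step variance $c/2$, and let $W_j=W+\zeta_j$. Uniformly in $j$, we have $\Var(W_j)=cj/2+O(1)$ on $B_{e^j}$. We first show that, for $0<u\leq p$,
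\begin{equation}
\label{Eq_Moment}
\E\left[\left(\int_{B_{e^j}}e^{pW_j}\,\dd\nu\right)^{u/p}\right]\lesssim e^{(d+cu^2/4)j}.
\end{equation}
Partition the ball into $O(e^{dj})$ sets $Q$ of diameter at most $1$. As $t\mapsto t^{u/p}$ is subadditive, it suffices to bound the same expectation for each $Q$ by a multiple of $e^{cu^2j/4}$. Pick $\x\in Q$, factor out $e^{uW_j(\x)}$, and use it to change the measure. Its expectation is of order $e^{cu^2j/4}$. Under the new measure, the Gaussian variables $W_j(\y)-W_j(\x)$, $\y\in Q$, have bounded variances. Their means are $u\{\Var(W_j(\y))-\Var(W_j(\x))-\gamma_c(\y-\x)\}/2$, which are bounded too. Jensen's inequality then bounds the remaining factor by a constant, proving \eqref{Eq_Moment}.

Let $E_0=B_1$, $E_j=B_{e^j}\setminus B_{e^{j-1}}$ and $G_j=\int_{E_j}e^{pW_j}\,\dd\nu$. Since $\varrho$ vanishes outside $B_1$, the variable $G_j$ is independent of $\zeta_j$. As $\gamma_c=cj+O(1)$ on $E_j$,
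\begin{equation}
\label{Eq_Shells}
J_n:=\int_{B_{e^n}}Y^p\,\dd\nu\lesssim\sum_{j=0}^ne^{-p\zeta_j-pcj/2}\,G_j.
\end{equation}
Take $n=\log\lambda+O(1)$ such that $\lambda(A-A)\subset B_{e^n}$.

\emph{Case $p<1$.} Put $s=\alpha-1\in(0,1)$. We use subadditivity, independence, the bound $\E[G_j^s]\leq\E[G_j]^s$, and \eqref{Eq_Moment} with $u=p$. Since $sp=1-p$, this gives
$$\E[J_n^s]\lesssim\sum_{j=0}^n\exp\left\{j\left(\frac{cs^2p^2}{4}-\frac{csp}{2}+sd+\frac{csp^2}{4}\right)\right\}=\sum_{j=0}^ne^{js(d-cp/4)}.$$
If $c>4d/p$, the series converges and $H_p<\infty$. By \eqref{Eq_Root}, $b^\alpha\lesssim\lambda^{-ds}\E[J_n^s]$. Thus $b\lesssim\lambda^{-cp(1-p)/4}$ if $c<4d/p$, with an additional factor $(\log\lambda)^p$ if $c=4d/p$. Conversely, Lemma~\ref{Lem_Compare} with $\gamma^{(0)}=0$ gives $b\gtrsim\lambda^{-cp(1-p)/4}$.

\emph{Case $p>1$.} Let $u$ be the point of $[1,p]$ closest to $\sqrt{4d/c}$, and put $\delta=d/u-cu/4$. Then $\delta>0$ if $c<c_-$, $\delta=0$ if $c_-\leq c\leq c_+$, and $\delta<0$ if $c>c_+$. Let $V_j=G_je^{-p(d/u+cu/4)j}$. By \eqref{Eq_Moment}, $\E[V_j^{u/p}]\lesssim1$. Hence, if $\zeta$ is a centred Gaussian variable with variance $ci/2$ and $0<\eps\leq1/2$, the Cauchy--Schwarz inequality gives
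\begin{equation}
\label{Eq_Small}
\E\left[(e^{p\zeta}V_j)^{\eps/p}\right]\lesssim e^{c\eps^2i/2}.
\end{equation}

If $c>c_+$, then $u=1$, and \eqref{Eq_Shells} and \eqref{Eq_Small} yield $\E[J_n^{\eps/p}]\lesssim\sum_{j\geq0}e^{j\eps(\delta+c\eps/2)}$. This is finite for small $\eps$. So $\int Y^p\,\dd\nu<\infty$ almost surely, and $H_p>0$.

Now let $c\leq c_+$. Translate $\lambda A$ into $B_{e^n}$ and compute $b$ from the field $W_n$. As $u\geq1$, Jensen's inequality and \eqref{Eq_Moment} give
$$b^\alpha\lesssim\lambda^{-d/p-c/4}\,\lambda^{d/u+cu/4},\quad\mbox{that is,}\quad b\lesssim\lambda^{-\kappa(p,c)}.$$
For the lower bound, put $s=1-\alpha$. By \eqref{Eq_Root}, $b^\alpha\gtrsim\lambda^{ds}\E[J_n^{-s}]$. Let $\Pb'$ have density proportional to $e^{(u-1)\zeta_n}$ with respect to $\Pb$. Its relative entropy is $(u-1)^2cn/4$, so Jensen's inequality gives
$$\log\E[J_n^{-s}]\geq-(u-1)^2cn/4-s\,\E'[\log J_n].$$
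Under $\Pb'$, the field $W$ is shifted by $(u-1)\Cov(W(\cdot),\zeta_n)$, which equals $-(u-1)cj/2+O(1)$ on $E_j$ for $j\leq n$. Using \eqref{Eq_Shells} and $\E[\zeta_n]=0$, and then subadditivity, Jensen's inequality and \eqref{Eq_Small}, we obtain
\begin{align*}
\E'[\log J_n]&\leq p\delta n+\E\Big[\log\sum_{j=0}^ne^{p(\zeta_n-\zeta_j)-p\delta(n-j)}\,V_j\Big]+O(1)\\
&\leq p\delta n+\frac p\eps\log\sum_{i=0}^ne^{i\eps(c\eps/2-\delta)}+O(1),
\end{align*}
where the last constant depends on $\eps$. If $\delta>0$, a small $\eps$ gives the bound $p\delta n+O(1)$. If $\delta=0$, letting $\eps\to0$ after $n\to\infty$ gives the bound $o(n)$. Therefore
$$\log b\geq\left\{d(p-1)-pc(u-1)^2/4-p(p-1)\delta\right\}\log\lambda-o(\log\lambda),$$
and the error is $O(1)$ if $\delta>0$. The expression in braces equals $-\kappa(p,c)$ both when $u=p$ and when $u=\sqrt{4d/c}$.
\end{proof}

\begin{Th}
\label{Th_Scale}
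Let $Z$ be a sample-continuous Brown--Resnick field with variogram $\gamma$. Let $A\in\mathcal{A}_c$ and $p\in(1/2,\infty)\setminus\{1\}$.
\begin{enumerate}
\item If $\liminf_{\|\x\|\to\infty}\gamma(\x)/\log\|\x\|>c_+$, then $0<H_p<\infty$ and $b_p(\lambda A)\sim H_p^{\,p}\,\nu(\lambda A)^{p-1}$.
\item If $\gamma(\x)/\log\|\x\|\to c\in[0,\infty]$ as $\|\x\|\to\infty$, then
$$\lim_{\lambda\to\infty}\frac{\log b_p(\lambda A)}{\log\lambda}=-\kappa(p,c)\quad\mbox{and}\quad\lim_{\lambda\to\infty}\frac{I(\lambda A)}{\log\lambda}=d\wedge\frac c4.$$
\item If $\gamma(\x)=(c/\psi)\log(1+\|\x\|^\psi)$, with $\psi\in(0,2]$ and $0<c<c_-$, then $\lambda^{cp(1-p)/4}\,b_p(\lambda A)$ converges to a limit $b_p^*(A)\in(0,\infty)$.
\end{enumerate}
\end{Th}
\begin{proof}
1. There is $c>c_+$ such that $\gamma-\gamma_c$ is bounded below. Let $H_p'$ be the constant in \eqref{Eq_H} for $\gamma_c$. Lemma~\ref{Lem_Compare} and \eqref{Eq_H} give $H_p\lesssim H_p'$ if $p<1$, and $H_p\gtrsim H_p'$ if $p>1$. We conclude by Lemma~\ref{Lem_Model}.

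2. For $c=\infty$, the first limit follows from Point 1. For $c<\infty$, set $\gamma_0=0$, for which $b_p=1$. The supremum of $|\gamma-\gamma_c|$ over $\lambda(A-A)$ is $o(\log\lambda)$, so the first limit follows from Lemmas~\ref{Lem_Compare} and~\ref{Lem_Model} and from \eqref{Eq_H}. By Lemma~\ref{Lem_Entropy}, for $1/2<p'<1<p''$,
$$\frac{\log b_{p'}(\lambda A)}{p'-1}\leq I(\lambda A)\leq\frac{\log b_{p''}(\lambda A)}{p''-1}.$$
This gives the second limit, because $\kappa(p,c)/(1-p)\to d\wedge(c/4)$ as $p\to1$.

3. Here $\gamma-\gamma_c$ is bounded, so $\lambda^{cp(1-p)/4}b_p(\lambda A)\asymp1$ by Lemmas~\ref{Lem_Compare} and~\ref{Lem_Model}. For $\lambda'>\lambda$, we have $\gamma(\lambda'\x)-\gamma(\lambda\x)\leq c\log(\lambda'/\lambda)$. Lemma~\ref{Lem_Compare}, applied on $A$ to these two variograms, shows that $\lambda^{cp(1-p)/4}b_p(\lambda A)$ is monotone in $\lambda$. Hence it converges.
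\end{proof}

\section{Spatial risk measures and application to wind extremes}
\label{Sec_Risk}

\subsection{Asymptotic spatial homogeneity}

\begin{Th}
\label{Th_Risk}
Let $Z$, $D$, $C$ and $m_\lambda$ be as in Theorem~\ref{Th_Main}.
\begin{enumerate}
\item For all $A\in\mathcal{A}_c$ and $\ell_0\in(0,1)$, we have, uniformly in $\ell\in[\ell_0,1)$ as $\lambda\to\infty$,
$$\mathcal{R}_{3,\ell}(\lambda A,C)=m_\lambda+c_D\,b_p(\lambda A)\left\{\VaR_\ell(S_\alpha)+o(1)\,(1-\ell)^{-p}\right\}.$$
If $p<1$, the same holds for $\mathcal{R}_{4,\ell}$, with $\ES_\ell(S_\alpha)$ in place of $\VaR_\ell(S_\alpha)$.
\item Let $1/2<p<1$, so that $Z$ is an ergodic Brown--Resnick field. Consider either $\mathcal{R}_{3,\ell}$, with $\ell\neq p$ and $q=\VaR_\ell(S_\alpha)$, or $\mathcal{R}_{4,\ell}$, with $q=\ES_\ell(S_\alpha)$.
\begin{enumerate}
\item This spatial risk measure is asymptotically spatially homogeneous of order $-d(1-p)$ if and only if $H_p<\infty$. This holds in particular for all power variograms. In that case,
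$$K_1(A,C)=\E[C(\zero)]\quad\mbox{and}\quad K_2(A,C)=c_D\,q\,H_p^{\,p}\,\nu(A)^{p-1}.$$
\item For the variogram of Theorem~\ref{Th_Scale}, Point 3, with $0<c<4d/p$, it is asymptotically spatially homogeneous of order $-cp(1-p)/4$, with $K_1(A,C)=\E[C(\zero)]$ and $K_2(A,C)=c_D\,q\,b_p^*(A)$.
\end{enumerate}
\end{enumerate}
\end{Th}
\begin{proof}
1. Let $\eps>0$ be small, and let $\lambda$ be so large that the supremum in \eqref{Eq_Main} is less than $\eps$. The $\ell$-quantile of the centred and rescaled loss then lies between the quantiles of $S_\alpha$ at the two levels $1-(1-\ell)/(1\pm\eps)$. The function $\ell\mapsto(1-\ell)^p\VaR_\ell(S_\alpha)$ is continuous on $(0,1)$ and tends to $1$ as $\ell\to1$. Its uniform continuity on $[\ell_0/2,1)$ gives the first statement. The second follows by integrating over the level.

2. We have $q\neq0$ by the properties of $S_\alpha$, and $b_p(\lambda A)\to0$ by Remark~\ref{Rq_Converse}. So, by Point 1, homogeneity of order $-\kappa<0$ holds exactly when $\lambda^\kappa b_p(\lambda A)$ has a finite positive limit for all $A$. We conclude by \eqref{Eq_H} and Theorem~\ref{Th_Scale}.
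\end{proof}

\subsection{Reversal of spatial sub-additivity}

If $p\geq1$, Theorem~\ref{Th_Risk} and Lemma~\ref{Lem_Entropy} show that $\mathcal{R}_{3,\ell}(\lambda A,C)\to\infty$ for every ergodic $Z$ and every level $\ell$. Spatial sub-additivity therefore fails. For convex damage functions and power variograms, the opposite inequality holds at all scales. The next result does not require $D$ to have an index.

\begin{Th}
\label{Th_Order}
Let $Z$ be a Brown--Resnick field with a power variogram, let $D:[0,\infty)\to\R$ be convex and non-decreasing, and let $C=D(Z)$. Then, for all $A\in\mathcal{A}_c$ and all $\ell\in(0,1)$, the function $\lambda\mapsto\mathcal{R}_{3,\ell}(\lambda A,C)$ is non-decreasing on $(0,\infty)$.
\end{Th}
\begin{proof}
Let $\lambda_0<\lambda_1$. The field $Z(\lambda_i\,\cdot)$ is a Brown--Resnick field with variogram $\lambda_i^\psi\gamma$. We can thus choose spectral fields $Y_0$ and $Y_1=Y_0Y'$, where $Y'$ is independent of $Y_0$ and is the spectral field for the variogram $(\lambda_1^\psi-\lambda_0^\psi)\gamma$.

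For $\eps>0$ and a continuous function $z$ on $A$, let $F(z)=\int D(z\vee\eps)\,\dd\mu_A$. This functional is continuous, convex and non-decreasing. It suffices to show that $F(Z(\lambda_1\,\cdot))$ is stochastically larger than $F(Z(\lambda_0\,\cdot))$, and then to let $\eps\to0$.

Only the storms exceeding $\eps$ somewhere on $A$ affect $F$. Their intensity measures $\Lambda_0$ and $\Lambda_1$ for the two fields are finite. For $s\in[0,1]$, let $Z_s$ be the maximum of a Poisson process with intensity $(1-s)\Lambda_0+s\Lambda_1$, with $Z_s=0$ if there is no point. Fix $t\in\R$, and put $\mathcal{K}_z=\{\varphi:F(z\vee\varphi)\leq t\}$. When the intensity is perturbed by a finite signed measure, the derivative of the mean of a bounded Poisson functional is the integral of its mean increment against that measure \citep[Theorem 19.1]{LP}. Hence
$$\frac{\dd}{\dd s}\Pb(F(Z_s)\leq t)=-\E\left[\I_{\{F(Z_s)\leq t\}}\left\{\Lambda_1(\mathcal{K}_{Z_s}^{\,c})-\Lambda_0(\mathcal{K}_{Z_s}^{\,c})\right\}\right].$$

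Suppose that $F(z)\leq t$. Then $\mathcal{K}_z$ is a closed convex set of continuous functions on $A$, and it contains all those bounded by $\eps$. Its gauge $N_z(\varphi)=\inf\{r>0:\varphi/r\in\mathcal{K}_z\}$ is therefore continuous, convex and positively homogeneous, and $\mathcal{K}_z^{\,c}=\{N_z>1\}$. Homogeneity gives $\Lambda_i(\mathcal{K}_z^{\,c})=\E[N_z(Y_i)]$. Since $\E[Y_1\mid Y_0]=Y_0$, Jensen's inequality gives $\E[N_z(Y_1)]\geq\E[N_z(Y_0)]$. The derivative above is thus non-positive, as required.
\end{proof}

\subsection{Application}

Take $d=2$, the damage function \eqref{Eq_Wind} and a Brown--Resnick field with a power variogram. The following table gives the behaviour of $\mathcal{R}_{3,\ell}(\lambda A,C)$ for large $\lambda$, up to non-zero constant factors. Its first row is due to \citet{Koch19a}, and the others follow from Theorems~\ref{Th_Scale} and~\ref{Th_Risk}.
\begin{center}
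\begin{tabular}{lll}
\hline
Range&Limit law&VaR per surface unit\\
\hline
$\beta\xi<1/2$&Gaussian&approaches the mean as $\lambda^{-1}$, for $\ell\neq1/2$\\
$1/2<\beta\xi<1$&stable, index $1/(\beta\xi)$&approaches the mean as $\lambda^{-2(1-\beta\xi)}$, for $\ell\neq\beta\xi$\\
$\beta\xi=1$&stable, index $1$&grows as $\log\lambda$\\
$\beta\xi>1$&stable, index $1/(\beta\xi)$&grows as $\lambda^{2(\beta\xi-1)}$\\
\hline
\end{tabular}
\end{center}
For the Smith field with $\gamma(\x)=\|\x\|^2$, a Gaussian integral gives $H_p^{\,p}=(2\pi)^{1-p}/p$, so the constants are explicit.

For a negative shape parameter, \citet{Koch19a} found numerically that $\beta$ has little effect on the correlation between costs. For a positive one, $\beta$ governs the benefit of diversification. Suppose that $\xi=0.075$ and that the region is large. With $\beta=3$, halving the excess of ES over the mean requires an area $4$ times larger. With $\beta=10$, it requires an area $16$ times larger. With $\eta=30$, $\tau=3$, $\xi=0.1$ and $\beta\geq10$, the damage function is $30^\beta z^{\beta/10}$, and Theorem~\ref{Th_Order} shows that no dilation lowers VaR. These conclusions concern uncapped damage and a positive shape parameter, whereas most of the estimates of $\xi$ reviewed by \citet{Koch19a} are negative.

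\section{Conclusion}
\label{Sec_Conclusion}

For sample-continuous ergodic Brown--Resnick fields and damage functions of index $p>1/2$, the limit law of the loss over a large convex region depends on $p$ only. The variogram enters through the scale, and through the centring when $p=1$. For $p\geq1$, the same holds for all stationary sample-continuous ergodic max-stable fields. For Brown--Resnick fields, the scale has the same order as for independent risks when the variogram grows faster than an explicit multiple of the logarithm, and we have computed its exponent for slower logarithmic growth.

The boundary case $p=1/2$ is not covered. For $c_-\leq c\leq c_+$ we have obtained only the exponent of the scale, and its logarithmic corrections remain to be determined. It would also be useful for actuarial practice to know up to which region size the stable approximation stays accurate when each loss is capped by the insured value.

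\end{document}
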